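# Short Regularization Paths for Continuous DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact path following for $\ell_1$-penalized DAG learning is efficient only if the path is short and can be continued across its jumps. For NOTEARS and DAGMA on $d$ nodes, the available guarantee allows on the order of $d!\,3^d$ transitions, and jumps are handed to a nonconvex solver. We show that sampling noise allows far better guarantees. Take $n\ge d$ samples from any linear Gaussian model, or a Gaussian perturbation of any data matrix. Let $K$ be a suitable polynomial in $n$, the conditioning and the inverse failure probability. First, an exact path of local minimizers over all penalties can be computed from $K^{O(1)}$ convex Lasso problems, with no nonconvex restart. Second, with $K^{O(\log d)}$ such problems, the path can be made at least as good as any prescribed topological order at every penalty. Third, the path of *global* minimizers has $K^{\exp(O(\sqrt{\log d}))}$ pieces, and only $K^{O(s)}$ of its graphs have in-degree at most $s$. When $K$ is polynomial in $d$, the entire global path therefore costs $2^{d+d^{o(1)}}$, matching the exponent of dynamic programming at a single penalty. The objective is unmodified, and no sparsity, faithfulness or identifiability is assumed.

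## 1 Introduction

**Continuous DAG Learning.** NOTEARS [Zheng et al., 2018] and DAGMA [Bello et al., 2022] estimate a directed acyclic graph (DAG) by minimizing an $\ell_1$-penalized least-squares score over weighted adjacency matrices. They encode acyclicity by different smooth equations with the same feasible set. The estimated graph depends strongly on the penalty level $\lambda$, which is usually tuned on a grid.

**Regularization Path.** Li, Wang and Gan [2026] propose to replace the grid by an exact path. They show that stationary branches are piecewise affine in $\lambda$, and their algorithm `DAG-flow` moves from one transition to the next. Three questions remain.

- *Length.* Their bound on the number of transitions is of order $d!\,3^d$ when $n\ge d$.
- *Continuation.* When a branch ends, the algorithm calls a nonconvex solver. This happens at 9–34% of transitions in their experiments.
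- *Quality.* A stationary branch need not be close to the global minimizer, which is the estimator that the score defines.

**Technical Challenges.** A single Lasso path is short on noisy data [Li and Singer, 2018], but this does not transfer to DAGs. Each node selects its admissible parents from $2^{d-1}$ sets, using the same data that determine its coefficients. A union bound is therefore exponential, and the selection might favor nearly degenerate regressions. Standard isolation arguments also fail. The coefficients $W_{ij}$ and $W_{ji}$ share one random Gram entry, which affects other regressions as well. Moreover, distinct graphs can have arbitrarily close weights.

**Our Contributions.** We bound the expected length of three exact paths. Here $K$ is the parameter of Assumption 2.1 below.

| Guarantee at every $\lambda$ | Pieces | Result |
|---|---|---|
| Local minimizer | $K^{O(1)}$ | Theorem 3.1 |
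| Local minimizer, no worse than a prescribed order | $K^{O(\log d)}$ | Theorem 4.1 |
| Global minimizer | $K^{\exp(O(\sqrt{\log d}))}$ | Theorem 5.1 |

The first two paths cost $d$ Lasso solves per piece, and the third is computed by a parametric dynamic program (Theorem 6.1). The polynomial bound comes from a depth-first search whose decisions are stable under changes to the Gram entries among unvisited nodes. The other bounds come from a multiscale argument: a short list of candidate graphs at one resolution forces a much shorter list at a finer resolution.

### 1.1 Related Work

**Solution paths in DAG learning.** The closest work is Li, Wang and Gan [2026]. At a fixed penalty, Wei et al. [2020] and Deng et al. [2023] characterize local minimizers and find them by local search. Silander and Myllymäki [2006] and Xiang and Kim [2013] find global minimizers by searching over subsets of nodes. We know of no earlier subexponential bound for a complete exact path of local or global minimizers.

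**Smoothed path complexity.** Lasso paths can be exponentially long [Mairal and Yu, 2012]. They have polynomial length under Gaussian perturbation [Li and Singer, 2018, Sharma, 2026]. We borrow from Li and Singer the idea of counting sign patterns through the coefficients that are nearly zero. For linear objectives over binary vectors, near-optimal solutions are controlled by isolation lemmas [Beier and Vöcking, 2006]. Our substitute uses the proximal parametrization of Minty [1962], in the spirit of bounds on singular sets of convex functions [Alberti et al., 1992].

## 2 Preliminaries

**DAG Models.** Let $d\ge2$, $X\in\mathbb R^{n\times d}$ and $S=X^\top X/n\succ0$. NOTEARS and DAGMA both pose the problem

$$V(S,\lambda)=\min_{W\text{ acyclic}}F(W),\qquad F(W)=\tfrac12\langle S,\Theta(W)\rangle+\lambda\|W\|_1, \tag{1}$$

where $\Theta(W)=(I-W)(I-W)^\top$ and $W_{ij}\neq0$ denotes the edge $i\to j$. The objective splits over columns as $F(W)=\sum_jf_j(W_{\cdot j})$. For $A\subseteq[d]\setminus\{j\}$, define the unique Lasso solution

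$$w^{j,A}=\operatorname*{arg\,min}_{\operatorname{supp}w\subseteq A}f_j(w),\qquad f_j(w)=\tfrac12(e_j-w)^\top S(e_j-w)+\lambda\|w\|_1. \tag{2}$$

For an order $\pi$, let $W^\pi$ be obtained by solving (2) for each node over its predecessors. Every global minimizer equals $W^\pi$ for some $\pi$.

A *signed DAG* is a matrix $G\in\{0,\pm1\}^{d\times d}$ with acyclic support. If $P$ is the parent set of $j$ in $G$, put

$$W^G_{P,j}=S_{P,P}^{-1}(S_{P,j}-\lambda G_{P,j}), \tag{3}$$

and set all other entries of $W^G$ to zero. An acyclic matrix whose columns solve problems (2) equals $W^G$ for its own sign pattern $G$.

**Regularization Path.** A *path* is a map $\lambda\mapsto W(\lambda)$ on $[0,\infty)$. Its *pieces* are intervals, possibly single points, that partition $[0,\infty)$ and on which it is affine. Jumps are allowed.

Write $\Omega_R=\{S:R^{-1}I\preceq S\preceq RI\}$ and $\mathbb E_R[Y]=\mathbb E[Y\,\mathbf 1\{S\in\Omega_R\}]$. The letter $C$ and all $O(\cdot)$ terms denote absolute constants.

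**Assumption 2.1.** There are $R\ge1$ and $K\ge2dR$ such that $(S_{ij})_{i\le j}$ has a density $p$ that is positive on $\Omega_{2R}$ and satisfies $|\log p(S)-\log p(S')|\le K\|S-S'\|_{\max}$ there.

**Proposition 2.2** (Gaussian Data)**.** *Let $n\ge d$ and $X=X_0+Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries, $X_0$ is fixed with $\|X_0\|_2\le\kappa\sqrt n$, and $\Sigma\in\Omega_\kappa$. For each $\delta\in(0,1)$, Assumption 2.1 holds with $K\le(n\kappa/\delta)^C$ and $\mathbb P(S\notin\Omega_R)\le\delta$.*

The case $X_0=0$ covers every nondegenerate linear Gaussian structural equation model. The case $\Sigma=\sigma^2I$ covers smoothed analysis of arbitrary data. By Markov's inequality, each expectation bound below, multiplied by $1/\delta$, holds with probability at least $1-2\delta$.

The next criterion is in essence due to Wei et al. [2020].

**Lemma 2.3** (Local Minimizers)**.** *Let $W$ be acyclic, and let $\mathrm{ND}_j$ be the set of nodes other than $j$ and its descendants. Then $W$ is a local minimizer of (1) if and only if, for each $j$, we have $W_{\cdot j}=w^{j,A}$ for some $A\supseteq\mathrm{ND}_j$.*

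*Proof.* An acyclic matrix near $W$ retains all edges of $W$, so its column $j$ is supported in $\mathrm{ND}_j$. This gives sufficiency. Conversely, replacing one column by any vector supported in $\mathrm{ND}_j$ preserves acyclicity, and $f_j$ is convex. □

Noise does not make the set of *all* stationary solutions small. Almost surely on $\Omega_R$, every least-squares coefficient for every order is nonzero. For small $\lambda$, Lemma 2.3 then gives $d!$ distinct local minimizers. A short path must therefore come from a selection rule.

## 3 Regularization Path for Local Minimizers

Our first rule, `DAG-stack`, draws independent priorities $c_{t,i}\sim\mathrm{Unif}[1,2]$ for $t,i\in[d]$. They are drawn once and reused for every $\lambda$. The rule starts with an empty stack and the unvisited set $U=[d]$, and repeats the following until both are empty.

1. If the stack is empty, push the smallest node of $U$.
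2. If the top node $j$ has $W_{U,j}=0$, pop it.
3. Otherwise push the node $i\in U$ that maximizes $c_{t,i}|W_{ij}|$, where this is the $t$-th push. Ties go to the smallest index.

Whenever a node $i$ is pushed, it is removed from $U$ and its column is set to $W_{\cdot i}=w^{i,A_i}$. Here $A_i$ is the set of nodes not on the stack.

The *trace* of a run is its sequence of pushes and pops. Its *record* is the trace together with $\operatorname{sign}(W)$.

**Theorem 3.1** (Polynomial Path)**.** *For every $\lambda\ge0$, `DAG-stack` returns a local minimizer of (1). Each record occurs on an interval of $\lambda$, on which the output is affine. Under Assumption 2.1, the number of records satisfies*

$$\mathbb E_R[N_{\rm stack}]\le K^C.$$

The key is a relative stability property. Changing a Gram entry between two unvisited nodes moves the top column by an amount proportional to $\|W_{U,j}\|_\infty$. Since the choice in step 3 is scale invariant, it remains stable even when those coefficients are tiny.

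## 4 Regularization Path for a Prescribed Order

Theorem 3.1 does not control the objective value. Suppose that an order $\pi$ is available from prior knowledge or an independent pilot sample. The rule `DAG-sweep` starts from the empty graph and processes the nodes in the reverse of $\pi$. It sets $W_{\cdot j}=w^{j,A_j}$, where $A_j$ consists of all nodes except $j$ and its descendants in the graph built so far.

**Theorem 4.1** (Order-dominating Path)**.** *For every $\lambda\ge0$, `DAG-sweep` returns a local minimizer $W$ with $F(W)\le F(W^\pi)$. Each output sign pattern occurs on an interval of $\lambda$. Under Assumption 2.1, if $\pi$ is independent of $S$, the number of output sign patterns satisfies*

$$\mathbb E_R[N_{\rm sweep}]\le K^{C\log d}.$$

At one value of $\lambda$, this rule is an elementary pass of block minimization, related to the constraint-removal step of Wei et al. [2020]. The content of the theorem is the bound along the whole path.

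## 5 Regularization Path for Global Minimizers

Let $M$ be the number of signed DAGs that are the sign pattern of a global minimizer of (1) for some $\lambda\ge0$. Let $M_s$ count those with maximum in-degree at most $s$.

**Theorem 5.1** (Subexponential Global Path)**.** *There is a path of global minimizers with at most $5M^2$ pieces. Under Assumption 2.1,*

$$\mathbb E_R[M^2]\le K^{\exp(C\sqrt{\log d})},\qquad \mathbb E_R[M_s]\le K^{Cs}\quad(s\ge1).$$

For $K=d^{O(1)}$, the first bound is $2^{d^{o(1)}}$. The second shows that the part of the path with bounded in-degree contains polynomially many graphs.

The proof rests on three observations. First, $V$ is concave in $S$, so near-optimal graphs have few well-separated values of $\Theta$. Second, an approximate value of $\Theta$ determines the graph once its small edges are listed. Third, if the list of candidates at a coarse resolution is short, no candidate is likely to have many small edges at a finer resolution. We iterate these observations $O(\sqrt{\log d})$ times.

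## 6 Algorithmic Overview

**Tracking scheme.** Choose any $\lambda$ not yet covered and run `DAG-stack` or `DAG-sweep`. The resulting record or sign pattern is valid exactly on an interval described by $O(d^2)$ affine inequalities. Store this interval with formula (3), and repeat. Each run yields a new piece, and jumps need no special treatment.

**Global path.** We run the subset recursion of Silander and Myllymäki [2006] on piecewise quadratic functions of $\lambda$. Theorem 5.1 applies to every subproblem and controls the size of every intermediate function.

We measure cost by exact Lasso solves and real arithmetic operations, including comparisons and square roots.

**Theorem 6.1** (Cost of the Entire Path)**.** *Under Assumption 2.1, the three paths can be computed with the following costs, in $\mathbb E_R$-expectation:*

$$K^C\ \text{ for Theorem 3.1},\qquad K^{C\log d}\ \text{ for Theorem 4.1},\qquad 2^dK^{\exp(C\sqrt{\log d})}\ \text{ for Theorem 5.1}.$$

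## 7 Discussion

On noisy data, NOTEARS and DAGMA still have factorially many local minimizers. Nevertheless, a complete exact path of local minimizers needs only polynomially many convex solves, and the global minimizer changes subexponentially often.

**Limitations & Future Directions.** We do not prove that the full global path has polynomial length. Our proof pays for the fact that reversing an edge of weight $\tau$ may change $\Theta$ by only about $\tau^2$. The exponents are not optimized, and `DAG-stack` carries no statistical recovery guarantee. Assumption 2.1 excludes $n<d$ and exactly standardized data, and we do not treat soft acyclicity penalties such as that of GOLEM.

## References

G. Alberti, L. Ambrosio, and P. Cannarsa. On the singularities of convex functions. *Manuscripta Mathematica*, 76, 1992.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

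K. Bello, B. Aragam, and P. Ravikumar. DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*, 2022.

C. Deng, K. Bello, B. Aragam, and P. Ravikumar. Optimizing NOTEARS objectives via topological swaps. *ICML*, 2023.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

D. Li, F. Wang, and K. Gan. Regularization paths for continuous DAG learning. *NeurIPS*, 2026.

Y. Li and Y. Singer. The well tempered Lasso. *ICML*, 2018.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

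D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. *UAI*, 2006.

D. Wei, T. Gao, and Y. Yu. DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks. *NeurIPS*, 2020.

J. Xiang and S. Kim. A\* Lasso for learning a sparse Bayesian network structure for continuous variables. *NeurIPS*, 2013.

X. Zheng, B. Aragam, P. Ravikumar, and E. P. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

## A Proof of Proposition 2.2

*Proof.* Take $R=4nd^3\kappa^2/\delta^2$. Since $\mathbb E\operatorname{tr}S\le2d\kappa^2$, we have $\mathbb P(\operatorname{tr}S>R)\le\delta/2$.

Let $\Delta_j$ be the distance from column $j$ of $X$ to the span of the other columns. Given those columns, column $j$ is Gaussian with covariance $I/(\Sigma^{-1})_{jj}\succeq I/\kappa$. Projecting onto a unit normal of their span gives $\mathbb P(\Delta_j\le u)\le u\sqrt\kappa$. Take $u=\delta/(2d\sqrt\kappa)$. With probability at least $1-\delta/2$, we obtain $\operatorname{tr}S^{-1}=n\sum_j\Delta_j^{-2}\le R$. Hence $\mathbb P(S\notin\Omega_R)\le\delta$.

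If $q$ is the density of $X$, polar integration [Muirhead, 1982, Theorem 2.1.14] gives

$$p(S)\propto(\det S)^{(n-d-1)/2}\int q(\sqrt n\,OS^{1/2})\,dO,$$

where $dO$ is the invariant measure on $n\times d$ matrices with orthonormal columns. On $\Omega_{2R}$, the maps $\log\det S$ and $S^{1/2}$ have Lipschitz constants polynomial in $d$ and $R$. The gradient $\nabla\log q(X)=-(X-X_0)\Sigma^{-1}$ is polynomially bounded on $\{\|X\|_2\le\sqrt{2nR}\}$. Thus the logarithm of the integrand is $(n\kappa R)^{O(1)}$-Lipschitz in $S$, uniformly in $O$. The same follows for $\log p$. □

## B Common Estimates

**Reduction to a cube.** Tile the coordinates $(S_{ij})_{i\le j}$ by cubes of side $1/K$. Two points of a cube differ by at most $d/K\le1/(2R)$ in operator norm. A cube meeting $\Omega_R$ therefore lies in $\Omega_{2R}\subseteq\Omega_K$, and $p$ varies on it by a factor of at most $e$. Up to this factor, it suffices to prove all expectation bounds in the following model, which we use from now on:

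> $S$ is uniform on a cube $\mathcal C\subseteq\Omega_K$ of side $1/K$, where $K\ge2d$.

For $\lambda\ge K$, all solutions of (2) vanish. We therefore work on $\mathcal D=\mathcal C\times[0,K]$, equipped with the maximum norm.

**Lipschitz bounds.** Let $w,w'$ solve (2) for the same $(j,A)$ at $(S,\lambda)$ and $(S',\lambda')$. Subtract their optimality conditions and pair the result with $w-w'$. Monotonicity of $\partial\|\cdot\|_1$ and $S'\succeq I/K$ give

$$\|w-w'\|_2\le K\big(\|(S-S')(e_j-w)\|_2+\sqrt d\,|\lambda-\lambda'|\big). \tag{4}$$

We can fix an integer $B$ with $K^{10}\le B\le K^{O(1)}$ such that the following hold on $\mathcal D$, for all $G,j,A$:

- $\|W^G\|_{\max}\le B$ and $\|\Theta(W^G)\|_F\le B$.
- The maps $W^G$, $F(W^G)$, $w^{j,A}$ and $V$ are $B$-Lipschitz in maximum norms.

Indeed, the claims about $W^G$ follow from (3) and $\|S_{P,P}^{-1}\|_2\le K$. The claim about $w^{j,A}$ follows from (4). Finally, $V$ is a minimum, over polynomially bounded $W$, of functions affine in $(S,\lambda)$.

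**Lemma B.1** (One Coefficient)**.** *Fix $\lambda$, $j$, $A\ni i$, and all entries of $S$ except $y=S_{ij}=S_{ji}$. The set of $y$ with $0<|w_i^{j,A}|\le x$ has length at most $2Kx$.*

*Proof.* Let $\varphi(u)$ be the minimum of $f_j(w)+yw_i$ over $w$ supported in $A$ with $w_i=u$. This function is convex and does not depend on $y$. On each open half-line, $\varphi(u)-S_{ii}u^2/2$ is an infimum of affine functions, hence concave. So $\varphi$ is differentiable there with a $K$-Lipschitz derivative. If $w_i^{j,A}=u\ne0$, then $y=\varphi'(u)$. The images of $(0,x]$ and $[-x,0)$ under $\varphi'$ each have length at most $Kx$. □

Call an edge $(i,j)$ of $G$ *$\tau$-small* at $(S,\lambda)$ if $|W^G_{ij}|\le\tau$. Note that there are at most $(2d^2)^k$ signed sets of at most $k$ edges.

**Lemma B.2** (Many Coefficients)**.** *Fix $\lambda$, a signed DAG $G$ and a set $E$ of $m$ of its edges. If $S$ is uniform on a subcube of side $r$, all edges of $E$ are $\tau$-small with probability at most $(2K\tau/r)^m$.*

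*Proof.* Reveal the diagonal, and then the principal submatrices of $S$ in a topological order of $G$. At node $j$, the matrix $S_{P,P}$ and all earlier columns of $W^G$ are known. Condition also on the new entries outside $E_j=\{i:(i,j)\in E\}$.

By (3), $W^G_{E_j,j}$ is an affine function of $S_{E_j,j}$. Its linear part is a principal submatrix of $S_{P,P}^{-1}$, so its determinant is at least $K^{-|E_j|}$. The conditional probability for this column is thus at most $(2K\tau/r)^{|E_j|}$. Multiply over $j$. □

**Lemma B.3** (Contraction)**.** *Fix $\lambda$ and partition $\mathcal C$ into subcubes of side $r$. Assign to each subcube $Q$ a nonempty family $\mathcal L_Q$ of signed DAGs. For $S\in Q$, let $k(S)$ be the largest number of $\tau$-small edges of a member of $\mathcal L_Q$. If $b,q\ge1$ and $2Kd^2\tau/r\le b^{-q}/2$, then*

$$\mathbb E\,b^{k(S)}\le(2\,\mathbb E|\mathcal L_Q|)^{1/q}.$$

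*Proof.* Lemma B.2 and a union bound give $\mathbb P(k\ge m\mid Q)\le|\mathcal L_Q|(b^{-q}/2)^m$ for all $m\ge0$. Hence $\mathbb E[b^{qk}\mid Q]\le2|\mathcal L_Q|$. Average over $Q$ and apply Jensen's inequality. □

**Lemma B.4** (Counting Changes)**.** *Let $H$ be a random function on an interval $J$, constant on each of finitely many subintervals that partition $J$. Let $\nu(H)$ count the values taken on sets of positive length. Suppose that for all small $h>0$,*

$$\mathbb E\,\big|\{y:\ y,\,y+h\in J,\ H(y)\ne H(y+h)\}\big|\le Lh.$$

*Then $\mathbb E\,\nu(H)\le1+L$.*

*Proof.* There are at least $\nu(H)-1$ points where the values immediately to the left and right differ. For small $h$, each contributes a separate set of length $h$. Divide by $h$ and apply Fatou's lemma. □

All functions to which we apply Lemma B.4 take finitely many values and have semialgebraic level sets, so its finiteness hypothesis holds.

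## C Proof of Theorem 3.1

*Proof.* **Local minimality.** A parent of $j$ is not on the stack when $j$ is pushed, and it has been visited by the time $j$ is popped. It is therefore popped before $j$, so $W$ is acyclic. Each stack node is a parent of the node below it. Hence every node outside $A_j\cup\{j\}$ is a descendant of $j$, and Lemma 2.3 applies.

**Intervals.** A trace determines every set $A_j$. A record with sign pattern $G$ recurs exactly when three kinds of conditions hold:

- $G_{ij}W^G_{ij}>0$ on the edges of $G$.
- $|[S(e_j-W^G_{\cdot j})]_i|\le\lambda$ for the other $i\in A_j$.
- Each push in step 3 wins its comparison among the numbers $c_{t,i}G_{ij}W^G_{ij}$.

These amount to $O(d^2)$ affine inequalities in $\lambda$, so they define an interval.

**Stability of one choice.** Suppose $m=\|w_U\|_\infty>0$ and $\|w_U-w'_U\|_\infty\le\eta m$. With fresh priorities $c_i$,

$$\mathbb P\Big(\arg\max_{i\in U}c_i|w_i|\ne\arg\max_{i\in U}c_i|w'_i|\Big)\le8d\eta. \tag{5}$$

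Indeed, the winner $a$ for $w$ has $|w_a|\ge m/2$. If it loses for $w'$, then

$$0\le c_a|w_a|-\max_{i\in U\setminus\{a\}}c_i|w_i|\le4\eta m.$$

Given the other priorities, this confines $c_a$ to an interval of length at most $8\eta$. Summing over $a$ proves (5). The run before the $t$-th push does not depend on the priorities $c_{t,\cdot}$, so (5) applies conditionally at each push.

**Step 1: forward coefficients.** Call $(i,j)$ *forward* if $i$ is pushed after $j$. Fix $\lambda$, $i\ne j$, and all entries except $y=S_{ij}$, which ranges over an interval of length $1/K$. Let $H(y)$ be the trace up to and including the first push of $i$ or $j$.

Compare the runs at $y$ and $y+h$, with $2Kh<1$, while they agree and $i,j\in U$. If the stack is empty, they make the same move. Otherwise let $w,w'$ be their columns at the top node $k\notin\{i,j\}$, and put $m=\|w_U\|_\infty$. Then

$$\|(S-S')(e_k-w)\|_2=h\sqrt{w_i^2+w_j^2}\le2hm,$$

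so (4) gives $\|w-w'\|_\infty\le2Khm$. If $m=0$, both runs pop. If $m>0$, both push, and by (5) they disagree with probability at most $16Kdh$. There are at most $d$ pushes, so Lemma B.4 yields $\mathbb E\,\nu(H)\le1+16d^2$.

When $(i,j)$ is forward, $H(y)$ determines $A_j$. Apply Lemma B.1 to each value of $H$, use that $y$ has density $K$, and sum over pairs. For every fixed $\lambda$ this gives

$$\mathbb P\big(0<|W_{ij}|\le x\text{ for some forward }(i,j)\big)\le2K^2d^2(1+16d^2)x\le Bx. \tag{6}$$

**Step 2: two small forward coefficients.** Let $\mu$ be the least $x$ such that some column has two nonzero forward coefficients of magnitude at most $x$. Set $\mu=\infty$ if there is no such column. Apply Lemma B.2 to all signed DAGs with one nonzero column. Together with (6), this gives

$$\mathbb P(\mu\le x)\le\min\{Bx,\ 3^dd^3(2K^2x)^2\}\le\min\{Bx,\ 3^dBx^2\}.$$

Splitting the following integral at $3^{-d}$ and $1$, we obtain

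$$\mathbb E[1/\mu]=\int_0^\infty\mathbb P(\mu\le x)\,x^{-2}\,dx\le B+Bd\log3+1\le3dB. \tag{7}$$

**Step 3: the whole trace.** Fix $\lambda$. Let $z'$ be obtained from $z=(S,\lambda)$ by adding $h$ to one fixed coordinate. Suppose that $z'\in\mathcal D$ and that the two traces differ. At the first disagreement, let $w,w'$ be the columns of the common top node $j$. They differ by at most $Bh$, and all pairs $(i,j)$ with $i\in U$ are forward in both runs.

If $w_U$ and $w'_U$ have different supports, one run has a nonzero forward coefficient of magnitude at most $Bh$. By (6), this has probability at most $2B^2h$. Here we use that a translate of the uniform law, restricted to $\mathcal C$, is dominated by the uniform law.

Otherwise both runs push, and their common support has at least two elements. Then $\|w_U\|_\infty\ge\mu$, where $\mu$ refers to the run at $z$. By (5) and (7), the total probability of such a disagreement over all pushes is at most $8d^2Bh\,\mathbb E[1/\mu]\le24d^3B^2h$. Thus

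$$\mathbb P(z'\in\mathcal D\text{ and the traces differ})\le B^3h. \tag{8}$$

**Step 4: all coefficients.** Vary $S_{ij}$ alone. By (8) and Lemma B.4, the expected number of traces occurring on sets of positive length is at most $1+B^3/K\le B^3$. Each trace determines $A_j$. Applying Lemma B.1 as in Step 1 gives

$$\mathbb P\big(0<|W_{ij}|\le x\text{ for some }(i,j)\big)\le2K^2d^2B^3x\le B^4x.$$

If the traces at $\lambda$ and $\lambda+h$ agree but the signs differ, one output has a nonzero coefficient of magnitude at most $Bh$. The records therefore differ with probability at most $B^3h+2B^5h\le3B^5h$.

By Lemma B.4, the number $\nu$ of records with positive length in $[0,K]$ has $\mathbb E\,\nu\le1+3KB^5$. Since the records partition this range into finitely many intervals, $N_{\rm stack}\le2\nu+1$. □

## D Proof of Theorem 4.1

*Proof.* Each step adds edges into $j$ from non-descendants of $j$, which preserves acyclicity. Descendant sets only grow, so $A_j\supseteq\mathrm{ND}_j$ at the end, and Lemma 2.3 applies. When $j$ is processed, all its descendants come later in $\pi$. Hence $A_j$ contains its predecessors, and $F(W)\le F(W^\pi)$. The output sign pattern determines all sets $A_j$, so it occurs on an interval, as in Appendix C.

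Fix $\lambda\in[0,K]$. Let $\mathcal O_r(S)$ be the set of sign patterns output at points of $\mathcal D$ within distance $r$ of $(S,\lambda)$. We claim that a member of $\mathcal O_r(S)$ is determined by its signed $3Br$-small edges at $(S,\lambda)$.

To see this, let $G\ne G'$ be output at two such points $z,z'$. Let $j$ be the first processed column in which they differ. Both runs use the same set $A_j$. After exchanging roles if necessary, there is an $i$ with $0\ne G_{ij}\ne G'_{ij}$. Then

$$|w_i^{j,A_j}(z)|\le|w_i^{j,A_j}(z)-w_i^{j,A_j}(z')|\le2Br,$$

so $|W^G_{ij}(S,\lambda)|\le3Br$. This signed small edge belongs to $G$ but not to $G'$, which proves the claim.

Put $r_t=B^{-3t}/K$ and $a_t=\mathbb E|\mathcal O_{r_t}(S)|$. Partition $\mathcal C$ into subcubes of side $r_t/2$, and let $\mathcal L_Q=\bigcup_{S\in Q}\mathcal O_{r_{t+1}}(S)$. Then $\mathcal L_Q\subseteq\mathcal O_{r_t}(S)$ for every $S\in Q$.

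Apply Lemma B.3 with $\tau=3Br_{t+1}$, $b=2d^2$ and $q=2$. Its hypothesis reads $12Kd^2B^{-2}\le1/(8d^4)$, which holds. By the claim,

$$a_{t+1}\le\mathbb E(2d^2)^{k(S)}\le\sqrt{2a_t}.$$

Since $a_0\le3^{d^2}$, we have $a_t\le4$ for $t=\lceil\log_2(2d^2)\rceil$. A grid of at most $1+K/r_t$ values of $\lambda$ covers $[0,K]$ within distance $r_t$. Summing over this grid gives $\mathbb E N_{\rm sweep}\le4(1+K/r_t)=K^{O(\log d)}$. □

## E Proof of Theorem 5.1

Write $\Theta^G=\Theta(W^G)$, and define

$$\Phi_G(S,\lambda)=F(W^G)-V(S,\lambda)+\max_{i,j}\big(-G_{ij}W^G_{ij}\big).$$

Both the objective gap and the last term are nonnegative. The function $\Phi_G$ is $3B$-Lipschitz, and it vanishes when $G$ is the sign pattern of a global minimizer. For fixed $\lambda\in[0,K]$, define the nonempty list

$$\mathcal L_\varepsilon(S)=\{G:\Phi_G(S,\lambda)\le\varepsilon\}.$$

### E.1 Separation

The first lemma is a quantitative form of the sink-peeling argument for equal-variance identifiability [Peters and Bühlmann, 2014, Ghoshal and Honorio, 2018]. Errors do not accumulate, because equal signed parent sets give exactly equal columns.

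**Lemma E.1.** *Let $0<\varepsilon\le\tau\le1$. If distinct $G,G'\in\mathcal L_\varepsilon(S)$ have the same signed $\tau$-small edges, then $\|\Theta^G-\Theta^{G'}\|_{\max}>\tau^2$.*

*Proof.* Suppose not. Write $W,W'$ for $W^G,W^{G'}$, and put $v_k=e_k-W_{\cdot k}$ and $v'_k=e_k-W'_{\cdot k}$. Let $D$ be the set of columns in which $G$ and $G'$ differ. Then

$$\Theta^G-\Theta^{G'}=\sum_{k\in D}\big(v_kv_k^\top-v'_kv_k'^\top\big).$$

Choose $j\in D$ with no $G$-child in $D$. Column $j$ of this difference is

$$v_j-v'_j+\sum_{k\in D}W'_{jk}v'_k. \tag{9}$$

Its $j$-th entry is $-\sum_{k\in D}(W'_{jk})^2$. Hence any $G'$-edge from $j$ into $D$ is $\tau$-small. Such an edge would also belong to $G$, so there is none. Thus (9) equals $W'_{\cdot j}-W_{\cdot j}$, whose entries must have magnitude at most $\tau^2\le\tau$.

Now choose $i$ with $G_{ij}\ne G'_{ij}$. This is not a small edge of either graph, since small edges and their signs are shared. In each graph that contains the edge, its weight therefore exceeds $\tau\ge\varepsilon$ in magnitude. By the definition of $\Phi$, that weight has the prescribed sign. It follows that $|W_{ij}-W'_{ij}|>\tau$, a contradiction. □

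### E.2 Packing

**Lemma E.2.** *Let $0<\tau\le1/B$ and $\varepsilon=\tau^{42}$. Let $\Pi(S)$ be the largest size of a subset of $\{\Theta^G:G\in\mathcal L_\varepsilon(S)\}$ whose pairwise maximum-norm distances exceed $\tau^2$. Then $\mathbb E\,\Pi^4\le2$.*

*Proof.* Identify $S$ with $x=(S_{ij})_{i\le j}\in\mathbb R^N$, where $N\le d^2$. Let $\theta(W)$ list the corresponding entries of $\Theta(W)$, with the diagonal halved. Then $F(W)=\langle x,\theta(W)\rangle+\lambda\|W\|_1$. The set $\Gamma(x)=\{\theta(W^G):G\in\mathcal L_\varepsilon(S)\}$ lies in the Euclidean ball of radius $B$.

*Effective dimension.* Put $\eta=\tau^2/8$. Take a longest sequence in $\Gamma(x)$ in which each later point is farther than $\eta$ from the affine hull of its predecessors. Let its length be $m+1$. All of $\Gamma(x)$ then lies within distance $\eta$ of an $m$-dimensional affine space.

The points counted by $\Pi$ are more than $4\eta$ apart in the $\theta$-coordinates. Their projections to this space are therefore more than $2\eta$ apart. Comparing volumes gives

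$$\Pi\le(1+B/\eta)^m\le\tau^{-4m}. \tag{10}$$

If $m\ge k\ge1$, then $\operatorname{conv}\Gamma(x)$ contains a $k$-simplex of volume at least $\eta^k/k!$. By the Cauchy–Binet formula, its projection to some set $I$ of $k$ coordinates has volume at least

$$\frac{\eta^k}{k!\binom Nk^{1/2}}\ge(\eta/N)^k. \tag{11}$$

*Expected projected volume.* Extend $V$ to a finite concave function of $x\in\mathbb R^N$ by minimizing over acyclic $W$ with $\|W\|_{\max}\le B$. Fix $I$ and the coordinates outside $I$. Put $u=x_I$ and $\psi(u)=-V(x)$, and let $\Lambda(u)$ be the projection of $-\operatorname{conv}\Gamma(x)$ to the coordinates $I$. By near-optimality, every $g\in\Lambda(u)$ satisfies

$$\psi(v)\ge\psi(u)+\langle g,v-u\rangle-\varepsilon\qquad\text{for all }v\in\mathbb R^k.$$

Set $y=u+g$, and let $v(y)$ minimize $\psi(v)+\frac12\|v-y\|_2^2$. Then $y-v(y)\in\partial\psi(v(y))$, so

$$\psi(u)\ge\psi(v(y))+\langle y-v(y),u-v(y)\rangle.$$

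Adding the two inequalities gives $\|u-v(y)\|_2^2\le\varepsilon$.

The change of variables $(u,g)\mapsto(u,y)$ preserves volume. The point $y$ lies in a fixed cube of side $3B$, and for each $y$ the point $u$ lies in a cube of side $2\sqrt\varepsilon$. Since $u$ has density $K^k$, Fubini's theorem gives

$$\mathbb E\operatorname{vol}_k\Lambda(u)\le(6KB\sqrt\varepsilon)^k.$$

*Conclusion.* By (11), Markov's inequality and a union bound over $I$,

$$\mathbb P(m\ge k)\le\big(48KBN^2\sqrt\varepsilon/\tau^2\big)^k\le(\sqrt\varepsilon/\tau^4)^k=\tau^{17k}.$$

Together with (10), this yields $\mathbb E\,\Pi^4\le\sum_{k\ge0}\tau^{-16k}\tau^{17k}\le2$. □

### E.3 Iteration over scales

Let $\tau\le1/B$, $\varepsilon=\tau^{42}$ and $b=(2d^2)^4\le B$. Suppose every member of a subfamily $\mathcal L\subseteq\mathcal L_\varepsilon(S)$ has at most $k(S)$ edges that are $\tau$-small. Group its members by their signed small edges. Lemma E.1 gives $|\mathcal L|\le(2d^2)^{k(S)}\Pi(S)$. By Cauchy–Schwarz and Lemma E.2,

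$$\mathbb E|\mathcal L|^2\le\big(2\,\mathbb E\,b^{k(S)}\big)^{1/2}. \tag{12}$$

Define

$$q_t=50^t,\qquad\tau_t=B^{-q_t},\qquad\varepsilon_t=\tau_t^{42},\qquad a_t=\mathbb E|\mathcal L_{\varepsilon_t}(S)|^2.$$

Partition $\mathcal C$ into subcubes of side $r=\varepsilon_t/(KB^2)$, and put $\mathcal L_Q=\bigcup_{S\in Q}\mathcal L_{\varepsilon_{t+1}}(S)$. Since $\varepsilon_{t+1}+3Br\le\varepsilon_t$, we have $\mathcal L_Q\subseteq\mathcal L_{\varepsilon_t}(S)$ for all $S\in Q$. Hence $\mathbb E|\mathcal L_Q|\le a_t$. Moreover,

$$2Kd^2\tau_{t+1}/r=2K^2d^2B^2\tau_t^8\le\tau_t/2\le b^{-q_t}/2.$$

Lemma B.3 and (12) now give

$$a_{t+1}\le\sqrt2\,(2a_t)^{1/(2q_t)}.$$

For $u_t=\log_2(2a_t)$, this implies $u_{t+1}-3\le(u_t-3)/(2q_t)$. There are at most $3^{d^2}$ signed DAGs, so $u_0\le4d^2$. Therefore

$$u_t\le3+4d^2\cdot50^{-t(t-1)/2}.$$

For some $t=O(\sqrt{\log d})$ we obtain $a_t\le8$, uniformly in $\lambda$.

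Cover $[0,K]$ within distance $\varepsilon_t/(3B)$ by a grid of at most $1+3KB/\varepsilon_t$ points. By the Lipschitz bound on $\Phi_G$, every globally optimal sign pattern belongs to $\mathcal L_{\varepsilon_t}$ at some grid point. Minkowski's inequality gives

$$\mathbb E M^2\le8(1+3KB/\varepsilon_t)^2=K^{\exp(O(\sqrt{\log d}))}.$$

### E.4 Sparse graphs and the number of pieces

Take $\tau=B^{-3s}$. Let $k(S)$ be the largest number of $\tau$-small edges in any signed DAG with in-degree at most $s$. To witness $k(S)\ge m$, it suffices to specify $m$ edges and the signed parent sets of their heads, and to delete all other columns. There are at most $(d^2(2d)^s)^m$ witnesses. By Lemma B.2,

$$\mathbb P(k\ge m)\le\big(2K^2d^2(2d)^s\tau\big)^m\le(2b)^{-m}.$$

Thus $\mathbb E\,b^k\le2$. Apply (12) to the members of $\mathcal L_{\tau^{42}}$ with in-degree at most $s$, and sum over a grid of spacing $\tau^{42}/(3B)$. This gives $\mathbb E M_s\le K^{O(s)}$.

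Finally, each of the $M$ optimal patterns satisfies $\operatorname{sign}(W^G)=G$ on an interval of $\lambda$. There $F(W^G)$ is a polynomial of degree at most two. The interval endpoints and the intersections of distinct polynomials give at most $M^2+M$ points. They split $[0,\infty)$ into at most $2(M^2+M)+1\le5M^2$ points and intervals. On each, the set of optimal patterns is constant. Any fixed ranking of signed DAGs therefore selects a global path with at most $5M^2$ pieces. □

## F Proof of Theorem 6.1

*Proof.* In the tracking scheme, each run uses $d$ Lasso solves and $d^{O(1)}$ further operations, and finds a new record or sign pattern. The first two bounds follow from Theorems 3.1 and 4.1.

For the global path, first consider a fixed pair $(j,A)$. By Lemma B.1 and the Lipschitz bound, the signs of $w^{j,A}$ at $\lambda$ and $\lambda+h$ differ with probability at most $4dK^2Bh$. By Lemma B.4, this Lasso path has $K^{O(1)}$ expected pieces. The tracking scheme computes it, together with its value $\ell_{j,A}(\lambda)$, at expected cost $K^{O(1)}$.

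For $T\subseteq[d]$, let $V_T$ be the value of (1) for $S_{T,T}$, with $V_\varnothing=0$. Every DAG has a sink, so

$$V_T(\lambda)=\min_{j\in T}\big\{V_{T\setminus\{j\}}(\lambda)+\ell_{j,T\setminus\{j\}}(\lambda)\big\}.$$

Break ties by the code $\sum_{i,j}3^{(i-1)d+j}G_{ij}$. This code is injective and additive over columns, so the recursion returns the optimal pattern of least code.

For each $T$, merge the breakpoints of the at most $2d$ input functions. On each resulting interval, minimize at most $d$ quadratics. Then join adjacent pieces with the same pattern. The cost is $d^{O(1)}$ times the total number of input pieces.

Each $S_{T,T}$ is uniform on a cube satisfying the model of Appendix B with the same $K$. By Appendix E, each stored path has $K^{\exp(O(\sqrt{\log d}))}$ expected pieces; sets with $|T|\le1$ are trivial. Summing the expected costs over the $2^d$ subsets completes the proof. □
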